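# The Optimal Ratio for Submodular Maximization with Distributed Constraints Is $1-1/e+\Theta(1/(n\log n))$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of $n$ agents, each of which picks one of its own $m$ actions so as to maximize a common monotone submodular function. The ratio $1-1/e$ is known to be attainable in this setting, and to be tight as $n\to\infty$. We ask what is tight for a team of a given size. We show that there is a threshold $\rho_n$ such that any smaller ratio is attainable by disclosing $O(\log m)$ actions and making $O(m\log m)$ value queries. Any larger ratio requires $\Omega(m)$ disclosures, and requires $\Omega(m^2)$ queries even of a centralized algorithm. Our main result is that
$$\rho_n=1-\frac1e+\Theta\Big(\frac1{n\log n}\Big).$$
Thus every finite team can beat $1-1/e$, but by a logarithmic factor less than the greedy algorithm does under a cardinality constraint. For two agents we show that $\rho_2=(1+1/e)/2$.

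## 1 Introduction

Many coordination tasks involve a modest number of decision makers, each with a very long list of options. Examples include:

- *(Trajectory planning)* Which of its many feasible paths should each robot in a small team follow?
- *(Sensing)* How should each of a few cameras be placed and aimed?
- *(Summarization)* Which record should each of several large databases contribute to a joint summary?

Each task has the form
$$\text{maximize } f(\mathcal S)\quad\text{subject to}\quad |\mathcal S\cap\mathcal Y_i|\le1\quad(i=1,\dots,n),\tag{1}$$
where $f$ is monotone and submodular and $\mathcal Y_i$ is the action set of agent $i$. Robey et al. (2021) introduced Constraint-Distributed Continuous Greedy (CDCG), a message passing algorithm for (1) whose guarantee converges to $1-1/e$.

This guarantee is called tight because of hardness results in which $n$ tends to infinity. For a given team those results do not apply, since the agents could pool their action sets and try all $m^n$ combinations. When $m$ is large, however, pooling is what a distributed algorithm is meant to avoid. In this paper we ask how well $n$ agents can do without it.

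There are two natural guesses. One is $1-1/e$. The other is $1-(1-1/n)^n=1-1/e+\Theta(1/n)$, which the greedy algorithm attains with only $n$ disclosed actions if the team may pick any $n$ actions regardless of who owns them (Nemhauser et al., 1978). Both guesses are wrong.

**Contributions.** We identify the optimal ratio $\rho_n$ with the value of an infinite linear program (Problem 2), and give an algorithm, Constraint-Distributed Multiplicative Weights (CDMW), that approaches it. We then prove that $\rho_n-(1-1/e)=\Theta(1/(n\log n))$. A gain of this order is attained with $\mathrm{poly}(n)\log m$ disclosures and $\mathrm{poly}(n)\,m\log m$ queries. Finally, we solve the program exactly for $n=2$. To our knowledge, neither an inverse-polynomial gain over $1-1/e$ with nearly linearly many queries nor the impossibility of $1-(1-1/n)^n$ with subquadratically many was known before.

## 2 Related work

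The sequential greedy algorithm attains $1/2$ for (1) (Fisher et al., 1978), and Gharesifard and Smith (2017) analyze it under limited information. Calinescu et al. (2011) attain $1-1/e$ centrally. Distributed versions of their method are given by Robey et al. (2021) and Rezazadeh and Kia (2023).

Later work reduces the cost of the ratio $1-1/e-\epsilon$. Buchbinder et al. (2025) obtain it for partition constraints with communication nearly linear in the rank. Ganz Rozenman et al. (2026) obtain it with linearly many value queries for partition matroids, and Terao (2026) with nearly linearly many for all matroids. These guarantees do not exceed $1-1/e$.

Two kinds of rank-dependent improvement are known. The first comes from designed utilities and potentials (Gairing, 2009; Filmus and Ward, 2012a,b). It replaces $e$ by a rational approximant, and the gain is superexponentially small in $n$. The second guesses one optimal action (see Filmus and Ward, 2014, Section 7.1). This gains $\Omega(1/n)$ but takes quadratically many queries. Our result shows that this quadratic cost is unavoidable.

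Our lower bounds follow the hidden-solution method of Nemhauser and Wolsey (1978) and Vondrák (2013). The closest construction is that of Huang et al. (2020), who hide one special element in each part and make it indistinguishable from an ordinary one. We borrow this format. Their bounds, like those of Feldman et al. (2020), concern one-way information flow, whereas we allow unlimited interaction.

On the algorithmic side, designing local objectives by linear programming is an idea found in Filmus and Ward (2014) and Paccagnan and Marden (2018). Running experts algorithms on the parts of a partition matroid goes back to Streeter et al. (2009), and the update we use is that of Freund and Schapire (1997).

## 3 Preliminaries

**Notation.** Let $\mathcal N=\{1,\dots,n\}$. We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_W$ for the indicator vector of $W\subseteq\mathcal N$. We put $|x|=\sum_i x_i$ and $z_+=\max(z,0)$. Logarithms are natural unless a base is shown.

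**Background and relevant definitions.** For a set function $f$, let $f(a\mid \mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$. The function is *monotone submodular* if these marginals are nonnegative and nonincreasing in $\mathcal S$, and *normalized* if $f(\varnothing)=0$.

A function on an integer box is *monotone DR-submodular* if its first differences are nonnegative and all its second differences, pure and mixed, are nonpositive. We apply this definition to functions $P(x,Z)$ of an integer vector $x$ and a set $Z\subseteq\mathcal N$ by identifying $Z$ with $\mathbf 1_Z$.

## 4 Problem Statement

**Problem 1 (Submodular maximization with private action sets).** Agent $i\in\mathcal N$ holds a nonempty set $\mathcal Y_i$ of at most $m$ actions, and these sets are disjoint. The objective $f$ is normalized, monotone and submodular on their union. An agent may *disclose* any of its actions to the team. It may *query* $f$ on any set consisting of its own actions and disclosed actions. The team must output a feasible set $\mathcal S$ for (1).

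An algorithm has *ratio* $\alpha$ if $\mathbb E f(\mathcal S)\ge\alpha\,\mathrm{OPT}$ on every instance.

### 4.1 Disclosures and queries

Sequential greedy discloses $n$ actions. CDCG, run for $T$ rounds with vertices as ascent directions, needs at most $nT$ disclosures. This is because an agent's block of the gradient involves only its own actions and previously selected ones.

Robey et al. formally give every agent an oracle for all of $f$. If such an oracle were free, each agent could solve (1) alone. To cover that model as well, we also bound the number of queries made by *centralized* algorithms, which may query any set.

### 4.2 A linear program for Problem 1

Imagine that each agent has one optimal action and many interchangeable ordinary ones. Let $P(x,Z)$ be the value of $x_i$ ordinary actions of each agent $i$, together with the optimal actions of the agents in $Z$.

Formally, a *profile of depth* $K\in\{1,2,\dots,\infty\}$ is a monotone DR-submodular function $P(x,Z)$, defined for integer vectors $x\in[0,K]^n$ and sets $Z\subseteq\mathcal N$, such that
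$$P(0,\varnothing)=0,\qquad P(0,\mathcal N)=1,\qquad P(e_i,\varnothing)\le1\quad(i\in\mathcal N).$$
Its *value* and its *gaps* are
$$\mathrm{val}(P)=P(\mathbf 1,\varnothing),\qquad \mathrm{gap}_{x,i}(P)=P(x,\{i\})-P(x+e_i,\varnothing)\quad(x_i<K).$$
A profile is *masked* if it has infinite depth and all its gaps vanish. In a masked profile, a single optimal action looks ordinary.

**Problem 2 (Profile program).** Find $\rho_n:=\inf\{\mathrm{val}(P): P\text{ is masked}\}$.

## 5 Constraint-Distributed Multiplicative Weights

### 5.1 Intuition for the CDMW algorithm

Suppose that each agent holds a distribution over its actions. Treating samples from these distributions as ordinary actions turns any instance into a profile, whose value is the ratio obtained by sampling one action per agent. If this value is below $\rho_n$, some gap is nonzero. Some agent then has a local test that separates its optimal action from a typical sample.

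Duality tells us which tests to run. For a finite depth $K$, we say that a vector $\lambda=(\lambda_{x,i})$ *certifies* $\alpha>0$ if
$$\mathrm{val}(P)+\langle\lambda,\mathrm{gap}(P)\rangle\ge\alpha\quad\text{for every profile $P$ of depth }K.\tag{2}$$
The profile $|Z|/n$ shows that such a $\lambda$ is nonzero. A certificate does not depend on $f$ or $m$, so it can be computed in advance from a finite linear program.

### 5.2 Description of the steps for CDMW

**Algorithm 1 (CDMW).** *Require:* a certificate $\lambda$ of depth $K$ and an integer $T\ge n\log m$.

1. Compute $U=\max_a f(\{a\})$. Set $\eta=\sqrt{n\log m/T}$, and let $\mu_i$ be uniform on $\mathcal Y_i$.
2. For $t=1,\dots,T$:
   - Draw a common pair $(x,i)$ with probability $|\lambda_{x,i}|/\|\lambda\|_1$.
   - Each agent $j$ discloses $x_j$ independent samples from $\mu_j$. Let $\mathcal R$ be the set of all these samples.
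   - Agent $i$ computes $u_t(a)=\operatorname{sign}(\lambda_{x,i})f(a\mid\mathcal R)/U$ for each $a\in\mathcal Y_i$. It multiplies $\mu_i(a)$ by $e^{\eta u_t(a)}$ and renormalizes.
3. Draw a common uniform $t\in\{1,\dots,T\}$. Each agent independently outputs a sample from the distribution it held at the start of iteration $t$.

The algorithm makes at most $nKT$ disclosures and $nm+(m+1)T$ queries. On a connected communication graph, each iteration can be carried out by flooding, in a number of rounds proportional to the diameter.

## 6 Convergence Analysis

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$,*
$$1-\frac1e+\frac{c}{n\log n}\;\le\;\rho_n\;\le\;1-\frac1e+\frac{C}{n\log n}.\tag{3}$$
*Moreover, the following hold for every $\epsilon\in(0,1/2)$.*

*(a) CDMW attains ratio $\rho_n-\epsilon$ with $O_{n,\epsilon}(\log m)$ disclosures and $O_{n,\epsilon}(m\log m)$ queries.*

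*(b) CDMW attains ratio $1-1/e+c/(n\log n)$ with $O(n^7\log^2n\cdot\log m)$ disclosures and $O(n^5\log^2 n\cdot m\log m)$ queries.*

*(c) Ratio $\rho_n+\epsilon$ requires at least $\epsilon m-n$ disclosures, even with unlimited queries. It also requires at least $\epsilon^3m^2/(32n^2)-1$ queries, even of a centralized algorithm.*

In particular, for large $n$, matching the cardinality ratio $1-(1-1/n)^n$ takes $m^2/\mathrm{poly}(n)$ queries.

Informally, the logarithm in (3) counts scales. To prove the lower bound, we concentrate a fixed expected number of samples on a random half of the agents, then on a quarter, and so on. If the usual continuous greedy inequality were tight, no such step would lose value. After $O(\log n)$ steps, however, there is usually no agent left. Tracking the error through these steps forces slack of order $1/(n\log n)$. To prove the upper bound, we spread the concavity of a masked profile over $\Theta(\log n)$ scales. The proofs are in Appendices B and C.

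## 7 Exact Results for Two Agents

The smallest team can be treated exactly.

**Theorem 4.** $\rho_2=(1+1/e)/2\approx0.6839$.

For comparison, sequential greedy guarantees $1/2$ and the bound of Robey et al. for CDCG is about $0.6321$. Greedy selection of any two actions guarantees $3/4$.

The worst instance is explicit. Let $\xi$ be a Poisson variable of mean one, and put
$$h(x_1,x_2)=\tfrac12\,\mathbb E\big[(\xi-x_1)_+(\xi-x_2)_+\big].\tag{4}$$
A set with $x_1$ actions of the first agent and $x_2$ of the second has value $1-h(x_1,x_2)$, unless it contains both optimal actions, in which case it has value one. The proof is in Appendix D.

## 8 Conclusion

A team of $n$ agents that does not pool its actions can improve on $1-1/e$ by $\Theta(1/(n\log n))$ and no more. The same threshold separates nearly linear from quadratic query complexity. Our guarantees concern disclosures and queries: the one-time linear program that produces a certificate has size at least exponential in $n$, and we have not optimized the constants. It remains open whether $n\log n\,(\rho_n-1+1/e)$ converges, and whether the same gain is attainable for all matroids of rank $n$.

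## Appendix A: Assumptions for Theorem 3

We assume that $m\ge2$, that $\mathrm{OPT}>0$, and that the communication graph is connected. Algorithms may be randomized, and they learn about $f$ only through queries. Disclosures and queries are counted in the worst case. All other messages and all computation are free in the lower bounds.

We use three elementary facts.

- Every profile satisfies $0\le P(x,Z)\le|x|+1$. Hence the profiles of a given finite depth form a compact convex set.
- A nondecreasing concave function of a monotone DR-submodular function is monotone DR-submodular. Hence the *truncation* $\min(P,1)$ is a profile, and truncating increases neither the value nor the absolute value of any gap.
- The profile $\min(|x|+|Z|,1)$ is masked, so $\rho_n\le1$.

## Appendix B: Preliminary Lemmas

Lemmas 5–7 show that $\rho_n$ is the threshold for Problem 1. Lemmas 8 and 9, which are the core of the paper, estimate it.

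**Lemma 5.** *If $\lambda$ certifies $\alpha$, then CDMW has ratio $\alpha-2\|\lambda\|_1\sqrt{n\log m/T}$.*

*Proof.* Fix an optimal solution $\{o_1,\dots,o_n\}$ with $o_i\in\mathcal Y_i$. Let $\mu_j^t$ be the distributions at the start of iteration $t$. Draw an independent sequence of samples from each $\mu_j^t$, and let $\mathcal R_x$ consist of the first $x_j$ samples of each sequence $j$. Put
$$P_t(x,Z)=\mathbb E f(\mathcal R_x\cup\{o_i:i\in Z\})/\mathrm{OPT}.$$
This is a profile. Its first and mixed second differences have the right signs for every realization of the samples. For the pure second differences, let $a,a'$ be the next two samples of one agent. Then $f(a'\mid\mathcal R_x\cup\{a\})\le f(a'\mid\mathcal R_x)$, and the right side has the same mean as $f(a\mid\mathcal R_x)$.

Let $i_t$ be the agent drawn in iteration $t$. Since $|u_t|\le1$ and $\eta\le1$, the normalizing factor in that iteration is at most $\exp(\eta\langle\mu_{i_t}^t,u_t\rangle+\eta^2)$. Each $\mu_i(o_i)$ starts at $1/m$ or more and never exceeds one. Taking logarithms and summing over the agents gives
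$$\sum_{t=1}^T\big(u_t(o_{i_t})-\langle\mu^t_{i_t},u_t\rangle\big)\le\frac{n\log m}\eta+\eta T=2\sqrt{nT\log m}.$$
Given the past, the $t$th summand has mean $\mathrm{OPT}\,\langle\lambda,\mathrm{gap}(P_t)\rangle/(U\|\lambda\|_1)$. As $U\le\mathrm{OPT}$, the average of $\mathbb E\langle\lambda,\mathrm{gap}(P_t)\rangle$ over $t$ is at most $2\|\lambda\|_1\sqrt{n\log m/T}$. The expected value of the output is $\mathrm{OPT}$ times the average of $\mathbb E\,\mathrm{val}(P_t)$, so (2) finishes the proof. ∎

**Lemma 6.** *Let $K$ be finite and $\alpha>0$. If $\mathrm{val}(P)+\Lambda\|\mathrm{gap}(P)\|_\infty\ge\alpha$ for all profiles of depth $K$, then some $\lambda$ with $\|\lambda\|_1\le\Lambda$ certifies $\alpha$. For each $\alpha<\rho_n$, this hypothesis holds for some finite $K=\Lambda$.*

*Proof.* The first claim is the minimax theorem for $\mathrm{val}(P)+\langle\lambda,\mathrm{gap}(P)\rangle$, with $\lambda$ in the $\ell_1$ ball of radius $\Lambda$.

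If the second claim fails, then for every $K$ some profile of depth $K$ has value below $\alpha$ and gaps of absolute value at most $1/K$. A diagonal subsequence converges pointwise to a masked profile of value at most $\alpha<\rho_n$, a contradiction. ∎

**Lemma 7.** *An algorithm for Problem 1 with $Q$ disclosures has ratio at most $\rho_n+(Q+n)/m$. A centralized algorithm with $Q$ queries and ratio $\rho_n+\epsilon$ satisfies $Q+1\ge\epsilon^3m^2/(32n^2)$.*

*Proof.* Take a masked profile $P\le1$, let $|\mathcal Y_i|=m$, and choose $o_i\in\mathcal Y_i$ uniformly and independently. Define $f(\mathcal S)=P(x,Z)$, where $Z=\{i:o_i\in\mathcal S\}$ and $x_i$ counts the other actions of $\mathcal Y_i$ in $\mathcal S$. This is an instance with $\mathrm{OPT}=1$. Define a reference instance by
$$f_0(\mathcal S)=P\big((|\mathcal S\cap\mathcal Y_i|)_{i},\varnothing\big).$$
Since $P$ is masked, $f=f_0$ on sets containing at most one $o_i$.

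Fix the algorithm's random choices and run it on $f_0$. With probability at least $1-(Q+n)/m$, no $o_i$ is disclosed or output in this run. In that case a query by agent $i$ contains no $o_j$ with $j\ne i$. The run on $f$ is then identical, and its output has value at most $\mathrm{val}(P)$. Averaging and taking the infimum over $P$ proves the first claim.

For the second, take $P$ with $\mathrm{val}(P)\le\rho_n+\epsilon/4$. Replace it by $\min(1,P+\zeta(|x|+|Z|))$, where $\zeta=\epsilon/(4n)$. The new profile is masked and has value at most $\rho_n+\epsilon/2$. Now $f=f_0=1$ on all sets of size at least $1/\zeta$, while a fixed smaller set contains two of the $o_i$ with probability at most $(\zeta m)^{-2}$. Count the output as one more query. The same coupling then gives $\epsilon/2\le(Q+1)(\zeta m)^{-2}$. ∎

**Lemma 8.** *There is an absolute constant $c>0$ such that, for $n\ge2$, every profile of depth $17n$ satisfies*
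$$\mathrm{val}(P)+n\|\mathrm{gap}(P)\|_\infty\ge1-\frac1e+\frac{2c}{n\log n}.$$

*Proof.* By truncation we may assume $P\le1$. Let $\delta=\|\mathrm{gap}(P)\|_\infty$. Extend $P$ to real vectors $\theta$ by taking its expectation when each coordinate is rounded independently, and without bias, to an adjacent integer. Put
$$D(\theta,W)=1-P(\theta,\mathcal N\setminus W),\qquad h(\theta)=D(\theta,\mathcal N).$$
Then $0\le D\le1$ and $D(\theta,\varnothing)=0$. Also, $D$ is supermodular in $W$ and convex in each $\theta_i$.

For $\theta\in[0,17n-1]^n$, let $g_i(\theta)$ be minus the right derivative of $h$ in $\theta_i$. By the definition of $\delta$ and convexity,
$$P(\theta,\{i\})-P(\theta,\varnothing)\le h(\theta)-h(\theta+e_i)+\delta\le g_i(\theta)+\delta.$$
Submodularity of $P$ in its second argument therefore gives
$$D(\theta,W)\le\sum_{i\in W}(g_i(\theta)+\delta),\qquad h(\theta)-D(\theta,W)\le\sum_{i\notin W}(g_i(\theta)+\delta).\tag{5}$$

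For $u\in[0,1]$, let $\Phi(u)=h(u\mathbf 1)$ and define the slack $s=-\Phi'-\Phi+n\delta$. By (5) with $W=\mathcal N$, we have $s\ge0$. Integrating $(e^u\Phi)'=e^u(n\delta-s)$ from $\Phi(0)=1$ yields
$$\mathrm{val}(P)+n\delta=1-\Phi(1)+n\delta\ \ge\ 1-\frac1e+\frac1e\int_0^1s.\tag{6}$$
If $\Phi(1)-n\delta<1/4$, the left side exceeds $3/4$ and we are done. Otherwise $-\Phi'\ge\Phi-n\delta\ge1/4$ on $[0,1]$, which we assume from now on.

Let $J$ be the least positive integer with $2^J\ge48nJ$, so that $J=O(\log n)$. Put $\tau=1/(6J)$ and $p_k=2^{-k}$. By the choice of $J$,
$$\frac{\tau}{16n}\le p_J\le\frac\tau{8n}.\tag{7}$$
Fix $u_0\in[0,1/2]$. Write $\phi(t)=\Phi(u_0+t)$ for $t\in[0,\tau]$, and let $\gamma=\int_{u_0}^{u_0+\tau}s$. We will show that $\gamma\ge\tau^2/(256n)$.

Let $W_0=\mathcal N$, and obtain $W_{k+1}$ by keeping each member of $W_k$ independently with probability $1/2$. For $1\le k\le J$, define
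$$\theta_k(t)=u_0\mathbf 1+\frac t{p_k}\mathbf 1_{W_k}.$$
By (7), all coordinates of $\theta_k(t)$ are at most $16n+1\le17n-1$. Define also
$$E_k(t)=\mathbb E\,h(\theta_k(t))-\phi(t),\qquad \Gamma_k(t)=\frac{p_k\phi(t)-\mathbb E\,D(\theta_k(t),W_k)}{1-p_k},$$
$$z_k=\max\Big\{\gamma,\ \max_{0\le t\le\tau}\int_0^t\Gamma_k\Big\}.$$

*Step 1: $z_1=\gamma$.* The vector $\theta_1(t)$ lies in $[0,1)^n$, where $h$ is multilinear and $g_i$ does not depend on the $i$th coordinate. Its coordinates are independent with mean $u_0+t$. Hence
$$\mathbb E\,h(\theta_1)=\phi,\qquad \mathbb E\sum_{i\notin W_1}g_i(\theta_1)=-\phi'/2.$$
The second inequality in (5) gives $\mathbb E\,D(\theta_1,W_1)\ge\phi+\phi'/2-n\delta/2$. This says that $\Gamma_1(t)\le s(u_0+t)$, so $z_1=\gamma$.

*Step 2: $p_kE_k\le z_k$ on $[0,\tau]$.* Except at finitely many $t$, the first inequality in (5) gives
$$E_k'=-\frac1{p_k}\mathbb E\sum_{i\in W_k}g_i(\theta_k)-\phi'\le-\frac{\mathbb E\,D(\theta_k,W_k)}{p_k}+n\delta-\phi'=\frac{1-p_k}{p_k}\Gamma_k+s(u_0+t).$$
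Since $E_k(0)=0$, integration yields $p_kE_k\le(1-p_k)z_k+p_k\gamma\le z_k$.

*Step 3: $z_J\le2\gamma$.* Let $1\le k<J$. Given $W_k$, the vector $\theta_{k+1}$ has independent coordinates and mean $\theta_k$. Convexity in each coordinate gives
$$\mathbb E\,D(\theta_k,W_k)\le\mathbb E\,D(\theta_{k+1},W_k).$$
Now condition on $W_{k+1}$, which determines $\theta_{k+1}$. Each agent outside $W_{k+1}$ belongs to $W_k$ with probability $\pi=p_{k+1}/(1-p_{k+1})$. Add the members of $W_k\setminus W_{k+1}$ in increasing order. By supermodularity, the marginal of each is at most its marginal given $W_{k+1}$ and all smaller agents. Taking expectations and telescoping,
$$\mathbb E\,D(\theta_k,W_k)\le(1-\pi)\,\mathbb E\,D(\theta_{k+1},W_{k+1})+\pi\,\mathbb E\,h(\theta_{k+1}).$$
Using $(1-\pi)(1-p_{k+1})=1-p_k$ and Step 2, we obtain
$$\Gamma_{k+1}\le\Gamma_k+\frac{p_{k+1}E_{k+1}}{(1-p_k)(1-p_{k+1})}\le\Gamma_k+3z_{k+1}.$$
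Hence $z_{k+1}\le z_k+3\tau z_{k+1}$, and so $z_J\le(1-\frac1{2J})^{-J}\gamma\le2\gamma$.

*Step 4: the last scale.* By (7), $W_J$ is empty with probability at least $1-\tau/8$. Thus $\mathbb E\,h(\theta_J(\tau))\ge\phi(0)-\tau/8$. Since $\phi(0)-\phi(\tau)\ge\tau/4$, we get $E_J(\tau)\ge\tau/8$. Steps 2 and 3 and (7) now give
$$2\gamma\ge p_JE_J(\tau)\ge\frac{\tau^2}{128n}.$$

Summing over $u_0=0,\tau,\dots,(3J-1)\tau$ shows that $\int_0^1s\ge1/(3072\,nJ)$. The lemma follows from (6). ∎

**Lemma 9.** *For all sufficiently large $n$, there is a masked profile of value at most $1-1/e+O(1/(n\log n))$.*

*Proof.* We construct smooth functions $h(x)$ and $d(x,W)$ on $x\in[0,\infty)^n$, and set
$$P(x,Z)=1-h(x)\,d(x,\mathcal N\setminus Z).\tag{8}$$
All implied constants below are absolute; in particular, the estimates are uniform in $x$ and $W$. Let $J=\lfloor(\log_2n)/10\rfloor$ and $L=2^J\le n^{1/10}$.

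Fix a smooth nondecreasing concave function $q$ on $[0,\infty)$ with $q(z)=z$ on $[0,1]$, $q=3/2$ on $[2,\infty)$, and $q''\ge-2$. For $1\le j<J$, let
$$M_j=2^jL,\qquad \nu_j=\frac{2j+1}{J^2},\qquad a_j(y)=M_j\,q(y/M_j),\qquad a=\sum_{j=1}^{J-1}\nu_ja_j.$$
Then $0\le a\le L^2$ and $0\le a'\le1-J^{-2}$, and $a(y)=(1-J^{-2})y$ for $y\le2L$. Both $a''$ and $a'''$ are $O(1/L)$. For $y\ge M_j$, every $a_l$ with $l<j$ is constant, so
$$1-a'(y)\ge j^2/J^2\qquad(y\ge M_j).\tag{9}$$

*Step 1: the function $h$.* Put $\bar a(x)=\frac1n\sum_ia(x_i)$ and $\beta=111/J$. Let $h=e^{-\psi}$, where
$$\psi(x)=\Big(\frac1n+\frac\beta{n^2}\Big)|x|+\frac1{n^2}\sum_i\int_0^{x_i}a-\frac1n\int_0^{\bar a(x)}q.$$
Then $\psi(0)=0$ and
$$\psi(\mathbf 1)=1+\frac\beta n+\frac{(1-J^{-2})-(1-J^{-2})^2}{2n}=1+O\Big(\frac1{nJ}\Big).\tag{10}$$
We have $\partial_i\psi=1/n+w_i/n^2$, with $w_i=\beta+a(x_i)-q(\bar a)a'(x_i)$. Writing $[\cdot]$ for an indicator,
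$$n\,\partial_p\psi=1+O(L^2/n),\qquad n^2\partial_p\partial_{p'}\psi=[p=p']\,a'(x_p)+O(1/L).\tag{11}$$

*Step 2: the relative marginals.* Define
$$r_i(x)=1-\frac{h(x+e_i)}{h(x)},\qquad b_{0,i}(x)=n^2r_i(x)-n-a(x_i)+5.$$
With $\bar w_i(x)=\int_0^1w_i(x+te_i)\,dt$, we have $n^2r_i=n-\frac12+\bar w_i+R(\bar w_i)$, where
$$R(w)=n^2\big(1-e^{-1/n-w/n^2}\big)-n+\tfrac12-w.$$
For $|w|\le2L^2$, Taylor's theorem gives $R=O(L^2/n)$, $R'=O(1/n)$ and $R''=O(1/n^2)$. Hence
$$b_{0,i}=\tfrac92+\beta+a'(x_i)\big(\tfrac12-q(\bar a)\big)+O(1/L)\in[3,6].\tag{12}$$
Up to an additive constant, $b_{0,i}$ is exactly
$$\int_0^1\big(a(x_i+t)-a(x_i)\big)\,dt-\int_0^1q(\bar a(x+te_i))\,a'(x_i+t)\,dt+R(\bar w_i).$$
The first derivatives of $\bar a$ are $O(1/n)$, and its second derivatives are $O(1/(nL))$. Differentiating the three terms therefore gives
$$\partial_pb_{0,i}=O\Big(\frac1n+\frac{[p=i]}L\Big),\qquad \partial_p\partial_{p'}b_{0,i}=O\Big(\frac1{nL}+\frac{[p=i]}L\Big).\tag{13}$$

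Set $\nu_0=1$. For $j\ge1$ set $b_{j,i}=50+a_j(x_i)$, so that $b_{j,i}\le2M_j\le L^2$. Then
$$r_i=c_0+\frac1{n^2}\sum_{j=0}^{J-1}\nu_jb_{j,i},\qquad c_0=\frac{n-5-50(1-J^{-2})}{n^2}.$$
Define thresholds $S_0=n/J$ and $S_j=24n/j$ for $1\le j<J$. Let
$$s_0=\frac3{2n^2}\sum_{j=0}^{J-1}\nu_jS_j\le\frac{110}{nJ},\qquad \sigma(x)=\sum_ir_i(x)-1-s_0.$$

We claim that $\sigma\ge0$. With $V=\frac1n\sum_i(1-a'(x_i))$, equation (12) gives
$$n\Big(\sum_ir_i-1\Big)=\beta+\big(\bar a-q(\bar a)\big)+V\big(q(\bar a)-\tfrac12\big)+O(1/L).$$
The second term is nonnegative, and so is the third if $\bar a\ge1/2$. If $\bar a<1/2$, at most $n/L$ coordinates exceed $2L$, so $V\le J^{-2}+1/L$. In both cases the right side is at least $110/J$ for large $n$, which proves the claim. The same formula and (13) also give
$$\sigma=O(L^2/n),\qquad\partial_p\sigma=O(1/n^2),\qquad\partial_p\partial_{p'}\sigma=O(1/(Ln^2)).\tag{14}$$

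*Step 3: the function $d$.* Let $\chi_j(z)=z-S_j\,q(z/S_j)$. This convex function vanishes on $[0,S_j]$ and equals $z-\frac32S_j$ on $[2S_j,\infty)$. It satisfies $0\le\chi_j'\le1$ and $\chi_j''\le2J/n$. Put $X_j=\sum_{i\in W}b_{j,i}(x)$ and define
$$d(x,W)=c_0|W|-\min\Big(\frac{|W|}{n-1},1\Big)\sigma(x)+\frac1{n^2}\sum_{j=0}^{J-1}\nu_j\chi_j(X_j).$$
Clearly $d(x,\varnothing)=0$. If $|W|\ge n-1$, then $X_j\ge2S_j$ for every $j$, and so
$$d(x,W)=\sum_{i\in W}r_i-\sigma-s_0=1-\sum_{i\notin W}r_i.$$
Thus (8) satisfies
$$P(x,\varnothing)=1-h(x),\qquad P(x,\{i\})=1-h(x+e_i),\qquad P(x,\mathcal N)=1.$$
So $P$ is correctly normalized, all its gaps vanish, and by (10) it has the required value. It remains to prove that $P$ is monotone DR-submodular.

*Step 4: differences involving $Z$.* A convex function of a modular function with nonnegative weights is supermodular. Since $\sigma\ge0$, it follows that $d$ is supermodular in $W$. Hence $P$ is submodular in $Z$.

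Fix $l\notin W$, and let $\Delta=d(x,W\cup\{l\})-d(x,W)$. Then $\Delta=1/n+O(L^2/n^2)>0$, so $P$ is nondecreasing in $Z$. By (14),
$$n^2\partial_p\Delta=O(1/n)+\sum_j\nu_j\chi_j'(X_j+b_{j,l})\,\partial_pb_{j,l}+\sum_j\nu_j\big(\chi_j'(X_j+b_{j,l})-\chi_j'(X_j)\big)\partial_pX_j.$$
By (13), the first sum is at most $a'(x_l)+O(1/L)$. The second is $O(JL^2/n)$, because $\partial_pX_j=O(1)$ and $\sum_j\nu_j\le2$. Using (11),
$$\frac{n^2}h\,\partial_p(h\Delta)=n^2\partial_p\Delta-n^2\Delta\,\partial_p\psi\le-J^{-2}+O(1/L)<0.$$
So the mixed differences of $P$ in $x$ and $Z$ are nonpositive. Moreover, $h\,d(\cdot,W)$ is a sum of terms of the form $h\Delta$. It is therefore nonincreasing, and $P$ is nondecreasing in $x$.

*Step 5: second differences in $x$.* It suffices to show that $\partial_p\partial_{p'}(hd)\ge0$. We have
$$\frac{\partial_p\partial_{p'}(hd)}h=d\,(\partial_p\psi\,\partial_{p'}\psi-\partial_p\partial_{p'}\psi)-\partial_p\psi\,\partial_{p'}d-\partial_{p'}\psi\,\partial_pd+\partial_p\partial_{p'}d.\tag{15}$$
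Let $\kappa=|W|/n$. Since $0\le\chi_j(X_j)\le|W|L^2$, we have $d=\kappa(1+O(L^2/n))$.

Call $j$ *active* if $X_j>S_j$. For inactive $j$, all derivatives of $\chi_j$ vanish at $X_j$. The upper bounds on $b_{j,i}$ show that:

- if any index is active, then $1\le\kappa JL^2$;
- if $0$ is active, then $1\le6\kappa J$;
- if $j\ge1$ is active, then $1/M_j\le j\kappa/12$.

By the first fact and (14), $\partial_pd=O(\kappa JL^2/n^2)$. Now consider $n^2\partial_p\partial_{p'}d$. The term containing $\sigma$ contributes $O(\kappa/L)$. Index $j$ contributes
$$\nu_j\chi_j''(X_j)\,\partial_pX_j\,\partial_{p'}X_j+\nu_j\chi_j'(X_j)\,\partial_p\partial_{p'}X_j.$$
For $j=0$ this is $O(1/L)$ by (13), and it vanishes unless $0$ is active. By the second fact it is $O(\kappa J/L)$. For $j\ge1$, the first summand is nonnegative, and $\partial_p\partial_{p'}X_j=[p=p'\in W]\,a_j''(x_p)$. Substituting these estimates and (11) into (15) yields
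$$\frac{n^2}h\,\partial_p\partial_{p'}(hd)\ge\kappa-O\Big(\frac{\kappa J}L\Big)-[p=p']\Big(\kappa\,a'(x_p)+\sum_{j\ge1}\nu_j\chi_j'(X_j)\,|a_j''(x_p)|\Big).\tag{16}$$

A term of the last sum is nonzero only if $j$ is active and $M_j<x_p<2M_j$. There is at most one such $j$. By the third fact and (9), its term is at most
$$\frac{2\nu_j}{M_j}\le\frac{6j}{J^2}\cdot\frac{j\kappa}{12}=\frac{\kappa j^2}{2J^2}\le\frac\kappa2\big(1-a'(x_p)\big).$$
Since $1-a'\ge J^{-2}$, the right side of (16) is at least $\kappa\big(\frac1{2J^2}-O(J/L)\big)$. This is nonnegative for large $n$, because $L=2^J$. ∎

## Appendix C: Proof of Theorem 3

Restricting a masked profile to depth $17n$ and applying Lemma 8 gives the lower bound in (3). Lemma 9 gives the upper bound for large $n$. Since $\rho_n\le1$, enlarging $C$ covers the remaining values of $n$.

For (a), Lemma 6 provides a certificate for $\rho_n-\epsilon/2$ whose depth and norm depend only on $n$ and $\epsilon$. By Lemma 5, $T=O_{n,\epsilon}(\log m)$ iterations suffice.

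For (b), Lemmas 6 and 8 provide a certificate for $1-1/e+2c/(n\log n)$ with $K=17n$ and $\|\lambda\|_1\le n$. The error in Lemma 5 is at most $c/(n\log n)$ for some $T=O(n^5\log^2n\cdot\log m)$. The stated costs follow from the counts in Section 5.2.

Part (c) is Lemma 7. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* With $h$ as in (4), set $P(x,\varnothing)=1-h(x)$, $P(x,\{i\})=1-h(x+e_i)$ and $P(x,\{1,2\})=1$. The function $h$ is nonnegative and nonincreasing, its second differences are nonnegative, and $h(0)=1$. So $P$ is a masked profile provided that it is submodular in $Z$, that is, provided that
$$h(x)\ge h(x+e_1)+h(x+e_2).\tag{17}$$
By symmetry, assume $x_1\ge x_2$. Twice the difference of the two sides is
$$\mathbb E\Big[[\xi>x_1]\big(1-(\xi-x_1-1)(\xi-x_2-1)\big)\Big]\ge\Pr(\xi>x_1)-\mathbb E\big[(\xi-1)(\xi-x_1-1)_+\big].$$
The right side is zero, by the Poisson identity $\mathbb E[(\xi-1)g(\xi)]=\mathbb E[g(\xi+1)-g(\xi)]$. Finally,
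$$h(1,1)=\tfrac12\big(\operatorname{Var}\xi-\Pr(\xi=0)\big)=\tfrac12(1-1/e),$$
so $\mathrm{val}(P)=(1+1/e)/2$.

*Lower bound.* Take any masked profile, truncate it, and average it with its image under exchanging the agents. This does not increase the value. The function $h=1-P(\cdot,\varnothing)$ is now symmetric, takes values in $[0,1]$, is convex in each coordinate, and satisfies (17). In particular $h(1,0)\le1/2$.

For $k\ge1$, define
$$v_k=\int_0^1t^{k-1}(1-t)e^{-t}\,dt,\qquad \ell_k=v_k-v_{k+1}=\int_0^1t^{k-1}(1-t)^2e^{-t}\,dt.$$
Both sequences decrease to zero, with $v_1=1/e$ and $\ell_1=1-2/e$. For $k\ge2$, integrating the derivative of $t^{k-1}(1-t)^2e^{-t}$ gives $(k-1)\ell_{k-1}=\ell_k+2v_k$.

Consequently, the weights $\ell_{k-1}-\ell_k$, $\ell_k$ and $v_k$, placed at the points $0$, $1$ and $k+1$, have total mass $v_{k-1}$ and mean $k-1$. Jensen's inequality, followed by (17) at $(k,0)$, yields
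$$\begin{aligned}v_{k-1}h(k,k-1)&\le(\ell_{k-1}-\ell_k)h(k,0)+\ell_kh(k,1)+v_kh(k,k+1)\\&\le\ell_{k-1}h(k,0)-\ell_kh(k+1,0)+v_kh(k,k+1).\end{aligned}$$
By symmetry, this says that the sequence $v_kh(k,k+1)-\ell_kh(k+1,0)$ is nondecreasing. It tends to zero, so its first term is nonpositive. That is, $h(1,2)\le(e-2)h(2,0)$.

Convexity and (17) at $(1,0)$ now give
$$2h(1,1)\le h(1,0)+h(1,2)\le h(1,0)+(e-2)\big(h(1,0)-h(1,1)\big).$$
Hence $h(1,1)\le(1-1/e)\,h(1,0)\le(1-1/e)/2$, and $\mathrm{val}(P)\ge(1+1/e)/2$. ∎
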